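# Lasso Finding for Liveness Synthesis: Lower and Upper Bounds for Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far lasso finding, the Ramsey-based method for liveness verification, carries over to liveness synthesis for recursive programs. The input is an ω-context-free game and a Büchi automaton with $n$ states. In verification, a single loop whose iteration violates the specification refutes the program. In a game it does not. We ask for the least $k$, in the worst case over all games and automata, such that refuter wins whenever she can force $k$ consecutive loops of which every contiguous block is violating. The answer depends on the state changes (boxes) of the loops. For arbitrary boxes, $k=2^{\Theta(n\log n)}$. For equal boxes, $k=e^{(1+o(1))\sqrt{n\ln n}}$, and the lower bound holds for a fixed grammar with five rules. For equal idempotent boxes, $k$ is exactly $2$. The last result turns every ω-context-free game, and in particular every ω-regular game on a finite graph, into a reachability game without determinization. With $m$ non-terminals, forcing the two loops takes $m\cdot2^{\Theta(n^2)}$ tail calls in the worst case.

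## 1 Introduction

Language-theoretic program analysis models a recursive program by a grammar $G$ and its permitted behavior by a Büchi automaton $A$. Meyer, Muskalla, and Neumann [16] give algorithms for two problems in this setting. *Liveness verification* asks whether $A$ accepts all infinite words of $G$. In *liveness synthesis*, the non-terminals are divided between two players, prover and refuter, and the question is whether prover can keep the derived word in the language of $A$.

The two algorithms differ in kind. Verification is solved by *lasso finding*. Each finite word is abstracted to its *box*, the state changes it induces in $A$, and one searches for a loop of $G$ whose box has no reachable accepting cycle. For synthesis, this method is given up: $A$ is determinized and a parity game is solved.

The obstacle is that a violating loop proves little in a game, since prover need not repeat it. It is natural to ask refuter for $k$ violating loops in a row. We determine how large $k$ has to be. Below, $n\geq5$ is the number of states, and $g(n)=e^{(1+o(1))\sqrt{n\ln n}}$ is Landau's function, the largest order of a permutation of $n$ points [13].

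| Boxes of the loops | Least $k$ that is correct for all games |
|---|---|
| arbitrary | between $(n-1)!$ and $2^{O(n\log n)}$ |
| equal | between $g(n-3)$ and $g(n)+8n^2$ |
| equal and idempotent | exactly $2$ |

The lower bounds concern two simplifications that are standard in verification: ignoring idempotence, and comparing boxes by subsumption [7, 1]. In games, the first raises the number of loops from two to superpolynomial. Asking only that the loops be subsumed by a common idempotent box raises it to factorial, on grammars that grow with $n$.

The last row shows that lasso finding does extend to synthesis. Refuter wins if and only if she can force, once, two consecutive loops with the same violating idempotent box. Her strategy forgets the second loop and starts over from the first. The forgotten loops interleave arbitrarily in the actual play, and an interleaving of violating loops need not be violating. We show that the first loop, which is kept, rules this out.

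**Related Work.** Stopping a play at its first cycle, and lifting strategies by deleting cycles, goes back to Ehrenfeucht and Mycielski [5], see also [2, 22]. For general ω-regular conditions, this is applied to the product with a deterministic parity automaton. Bouyer et al. [3] characterize the deterministic structures that carry such an automaton.

The closest work is on Muller games. McNaughton [15] stops a play when a set $F$ of vertices has been traversed $|F|!+1$ times in a row. Fearnley and Zimmermann [6] reduce this score to three by an induction over Zielonka trees, and Neider et al. [18] derive a reduction to safety games. Our Theorem 10 holds for all ω-regular conditions and implies the bound of [6]. We know of no earlier constant threshold at this level of generality. Its proof rests on Green's relation $\mathcal L$, in the spirit of the algebraic determinization constructions [14, 4].

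Fridman and Zimmermann [8] bound the scores needed in pushdown parity games. Our example for equal boxes uses coprime counters, as their lower bound does. Our factorial example uses a permutation automaton in the style of Michel [17] and Yan [21]. The lower bound on the number of tail calls adapts the ruler words of [6, 11]. For the upper bound, Jecker's Ramsey theorem [11] would give $2^{O(n^4)}$, which we sharpen to $2^{O(n^2)}$.

## 2 Games and Lassos

We recall the games of [16], grouping their moves into rounds. An *ω-context-free game* consists of a context-free grammar $G=(N,T,P,S)$, each of whose non-terminals belongs to prover or to refuter, and a non-deterministic Büchi automaton $A$ over $T$. The automaton has states $Q$, an initial state $q_0$, and a set of final states.

A *round* starts in a sentential form $wX$ with $w\in T^*$. The owner of $X$ picks a rule $X\to\eta Y$ with $Y\in N$. Then $\eta$ is rewritten by leftmost derivation steps, each chosen by the owner of the non-terminal being replaced. If this yields a terminal word $v$, the round ends in $wvY$, with a tail call to $Y$. The round *fails* if no rule applies or the rewriting goes on forever. A play is a sequence of rounds from $S$.

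Call a word *bad* if it is infinite and not accepted by $A$. Refuter wins a play if no round fails and the derived word is bad. Prover wins all other plays. Games on finite graphs are the case of right-linear grammars, and verification is the case where refuter owns all non-terminals.

After $r$ rounds, a play has a *history* $h=X_0v_1X_1\dots v_rX_r$ of length $|h|=r$. We write $h[i,j]=v_{i+1}\cdots v_j$. A *loop* is a pair $i<j$ with $X_i=X_j$. Refuter can *force* a property of histories if she has a strategy under which every play reaches a history with that property.

The *box* $\rho_w$ of $w\in T^+$ contains a triple $(p,q,x)$ for all states $p,q$ joined by a $w$-labeled path. The flag $x$ is $1$ if some such path contains a final state, and $0$ otherwise. The empty word gets a separate neutral box $\mathrm{id}$. With $\rho_u;\rho_v=\rho_{uv}$, the boxes of words form a monoid $M$ with at most $3^{n^2}+1$ elements.

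A pair $(\tau,\rho)$ is a *lasso* if $\rho=\mathrm{id}$, or if the graph $\rho$ has a cycle through a flagged edge that is reachable from a $\tau$-successor of $q_0$. The only $\mathrm{id}$-successor of $q_0$ is $q_0$. Pairs that are not lassos are *rejecting*. Reading runs as paths in $\rho$ gives the following standard fact.

**Lemma 1** ([16, Section 3]). *If $u_0$ has box $\tau$ and $u_1,u_2,\dots$ all have box $\rho$, then $u_0u_1u_2\cdots$ is bad if and only if $(\tau,\rho)$ is rejecting.*

In particular, for $a\ge0$ and $b\ge1$, the pair $(\tau;\rho^a,\rho^b)$ is rejecting if and only if $(\tau,\rho)$ is.

**Definition 2.** A *$k$-fold counterexample* in $h$ is a sequence $i_0<\dots<i_k$ with $X_{i_0}=\dots=X_{i_k}$ such that $h[0,i_a]\,h[i_a,i_b]^\omega$ is bad for all $a<b$. It is *uniform* if the $k$ words $h[i_{a-1},i_a]$ have the same box $\rho$. It is *idempotent* if, in addition, $\rho;\rho=\rho$.

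For loops with a common box $\rho$, the requirement reduces to a single check: $(\rho_{h[0,i_0]},\rho)$ is rejecting.

For each $k$ and each of the three kinds, we obtain a *test*: can refuter force a $k$-fold counterexample of that kind? The test is *correct* for a game if it succeeds exactly when refuter wins. The verification theorem of [16] says that the uniform test with $k=1$ is correct when refuter owns all non-terminals.

**Lemma 3.** *A play won by refuter contains an idempotent $k$-fold counterexample for every $k$.*

*Proof.* Ramsey's theorem gives indices $i_0<i_1<\cdots$ with the same non-terminal such that all words $h[i_a,i_b]$ have the same box. This box is idempotent, and Lemma 1 applies. ∎

Hence a test can only err by raising a false alarm, and a test that is correct for $k$ is correct for $k+1$. Let $k_{\rm any}(n)$, $k_{\rm uni}(n)$, and $k_{\rm idem}(n)$ be the least $k$ for which the respective test is correct for all games whose automaton has at most $n$ states.

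Two of our examples use the following construction. Given a Büchi automaton $B$, form $B^\triangleright$ by adding a letter $\triangleright$, a state $q_0$ that is initial and final, and a non-final state $z$. There are transitions to every state except $q_0$, both from $q_0$ on $\triangleright$ and from $z$ on every old letter. Then $\triangleright w$ is accepted if and only if some suffix of $w$ has an accepting run from some state of $B$. Moreover, all finite words $\triangleright u$, with $u$ over the old letters, have the same box. Thus these examples also defeat tests that require $\tau;\rho=\tau$.

**Example 4.** Let prover own the grammar $S\to\triangleright X$, $X\to aaX\mid bbX$. Let $B$ have states $p,q,f$, with $f$ final. The letter $b$ leads from every state to $q$. The letter $a$ leads from $q$ to $f$, and from $p$ and $f$ to $p$. Then $B^\triangleright$ asks for infinitely many occurrences of both letters, and prover wins by alternating. But $\rho_{aa}$ and $\rho_{bb}$ are idempotent, so her first loop is always an idempotent $1$-fold counterexample.

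**Theorem 5.** *For all $n\ge5$:*

1. $(n-1)!\le k_{\rm any}(n)\le 2^{O(n\log n)}$,
2. $g(n-3)\le k_{\rm uni}(n)\le g(n)+8n^2$,
3. $k_{\rm idem}(n)=2$.

Example 4 is the lower bound in (3). Section 3 proves the other lower bounds, and Section 4 the upper bounds.

## 3 Lower Bounds

In both constructions, prover wins, but she has to sit through a long stretch of loops that would lose if repeated. If she always cuts the stretch short, refuter wins the play and Lemma 3 applies. Either way, the test raises an alarm.

### 3.1 Arbitrary Boxes

We make refuter count through all permutations of $[m]=\{1,\dots,m\}$, where $m=n-1$. The automaton has states $[m]\cup\{f\}$, with $1$ initial and $f$ final. Every permutation $\gamma$ of $[m]$ is a letter, with transitions $p\to\gamma(p)$. There are also letters $\mathit{in}_p$ and $\mathit{out}_p$, which loop on all states in $[m]$. In addition, $\mathit{in}_p$ leads from $p$ to $f$, and $\mathit{out}_p$ from $f$ to $p$.

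The word $\mathit{in}_p\mathit{out}_q$ offers a run a jump from $p$ to $q$ through $f$. Let $J$ be the concatenation of these words for all $p>q$, and $J'$ their concatenation for all $p,q$.

Enumerate the permutations as $\theta_1,\dots,\theta_{m!}$, starting with the identity. Refuter owns $S$ and $X$, and prover owns the $Y_s$:

$$
\begin{aligned}
S&\to J'X, & X&\to Y_s &&(1\le s\le m!),\\
Y_{m!}&\to J'\,Y_{m!},\qquad & Y_s&\to(\theta_{s+1}^{-1}\circ\theta_s)\,X\ \mid\ \theta_s\,J\,X &&(1\le s<m!).
\end{aligned}
$$

Refuter *announces* a counter value $s$. Prover either makes a *step*, using the first rule for $Y_s$, or a *check*, using the second. A check resets the counter. If refuter miscounts infinitely often, the checks create an accepting run.

**Proposition 6.** *Prover wins this game, but refuter can force an $((n-1)!-1)$-fold counterexample.*

The boxes of the steps are all contained in the idempotent relation $[m]\times[m]\times\{0\}$, which has no flagged edge. So the bound persists if we require the loops to be subsumed by one idempotent relation that forms a rejecting pair with the prefix.

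### 3.2 Equal Boxes

Here the grammar is independent of $n$. Prover owns $S$ and $X$, and refuter owns $Y$:

$$S\to\triangleright X,\qquad X\to aX\mid \#YX,\qquad Y\to bY\mid cc .$$

Choose $1\le p_1<\dots<p_r$ with sum at most $n-3$ and least common multiple $g(n-3)$. Put $p_0=0$. The automaton $B$ has states $(i,x)$ for $1\le i\le r$ and $0\le x<p_i$, and one final state $f$. Its transitions are:

- on $a$, from $(i,x)$ to $(i,(x+1)\bmod p_i)$;
- on $\#$, from $(i,p_i-1)$ to $(i,0)$;
- on $b$, from $(i,x)$ to $(i,x+1)$ for $x<p_i-1$, and from $(r,p_r-1)$ to itself;
- on $c$, from $(i,x)$ to $f$ for $x\ge p_{i-1}$, and from $f$ to every $(i,0)$.

The specification is $B^\triangleright$, which has at most $n$ states. Prover picks a number of $a$'s, and refuter then selects the modulus against which this number is checked.

**Proposition 7.** *Prover wins this game, but refuter can force a uniform $(g(n-3)-1)$-fold counterexample.*

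## 4 Upper Bounds

### 4.1 From Loops to Strategies

We first identify the loops that a player can safely forget.

**Definition 8.** A *guarded loop* in $h$ is a triple $i<j<l$ with $X_j=X_l$ such that the boxes $\sigma$ of $h[i,j]$ and $e$ of $h[j,l]$ satisfy

$$\sigma;e=\sigma\qquad\text{and}\qquad e\in M;\sigma .$$

It is *rejecting* if $(\rho_{h[0,j]},e)$ is rejecting. It is a *square* if $X_i=X_j$ and $\sigma=e$.

The box $e$ is always idempotent: if $e=\mu;\sigma$, then $e;e=\mu;\sigma;e=e$. The rejecting squares are exactly the idempotent $2$-fold counterexamples.

Let $X_0v_1X_1v_2\cdots$ be the history of a play with infinitely many rounds. A *reduction* of it is a sequence of finite histories $h_0=X_0,h_1,h_2,\dots$, called *stacks*, built as follows. At time $t$, form $h_t^+=h_{t-1}v_tX_t$. Then either put $h_t=h_t^+$, or choose a guarded loop $(i,j,l)$ of $h_t^+$ with $l=|h_t^+|$ and let $h_t$ be the prefix of length $j$. In the second case, the loop is *cut*.

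Later cuts may remove part or all of an earlier guard. Nevertheless, one of the cut loops decides the play.

**Lemma 9.** *Consider a reduction whose stacks have bounded length. Among the loops that are cut, there is one that is rejecting if and only if $v_1v_2\cdots$ is bad.*

The loop in question is the one whose guard begins earliest, among those cut infinitely often. Its box absorbs everything played from some time on. Appendix B gives the proof.

**Theorem 10.** *For every ω-context-free game, the following are equivalent.*

- *(a) Refuter wins.*
- *(b) Refuter can force a rejecting guarded loop.*
- *(c) Refuter can force a rejecting square.*
- *(d) Refuter can force a history that contains a square and in which all squares are rejecting.*

*If these fail, prover can avoid rejecting squares forever, and every strategy that does so is winning.*

*Proof.* The implications (d)⇒(c)⇒(b) are immediate.

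(b)⇒(a). Let $s$ force a rejecting guarded loop. The finite plays that conform to $s$ and do not yet contain one form a finitely branching tree without infinite branches. By König's lemma, the tree is finite.

Refuter maintains a stack from this tree, recording the moves within rounds as well. She plays each round as $s$ would after the stack. This round cannot fail. If the extended stack contains a rejecting guarded loop, that loop ends at the last index, and she cuts it. Cutting preserves the last non-terminal and leads back into the tree, so she can continue forever. The stacks are bounded and all cut loops are rejecting. By Lemma 9, the derived word is bad.

(a)⇒(d). Suppose (d) fails. Reachability games are determined [9], so prover has a strategy $s$ under which every history with a square has a non-rejecting square. She maintains a square-free stack that conforms to $s$. When a round creates squares, she cuts a non-rejecting one. Square-free histories have bounded length by the finite Ramsey theorem. So either some round fails, or Lemma 9 shows that the derived word is not bad. Hence prover wins.

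The last claim follows from the determinacy of the reachability game in (c) and from Lemma 3. ∎

This proves Theorem 5(3). In Example 4, the only violating loops of the alternating strategy are single rounds. Consecutive rounds have different boxes, so no rejecting square occurs.

The proof uses nothing about boxes beyond Lemma 1. It therefore applies to every morphism onto a finite monoid for which the badness of $u_0u_1\cdots$ in Lemma 1 depends only on $(\tau,\rho)$. For a Muller game, take sets of vertices under union. Suppose a play ends in $x_1x_2x_3$, where each $x_i$ visits exactly the set $F$. The last vertex also occurs in $x_2$. The loop from that occurrence to the end has value $F$, and so does the part of $x_1x_2$ before it. This is a guarded loop, so a player who can force score three for one of her sets wins. We recover the result of [6].

The remaining upper bounds of Theorem 5 are obtained by finding a loop that can be cut.

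**Proposition 11.** $k_{\rm uni}(n)\le g(n)+8n^2$ *and* $k_{\rm any}(n)\le2^{O(n\log n)}$.

### 4.2 Complexity

Two loops suffice, but they may be long. To bound their length, we use a Ramsey statement for relations.

**Lemma 12.** *Let $d\ge1$ and $L=2^{4d^2}(20d^3)^{d+1}\,6^{d^2+1}$. For all binary relations $R_1,\dots,R_L$ on a set of size $d$, there are $0\le i<j<l\le L$ with*

$$R_{i+1}\cdots R_j\;=\;R_{j+1}\cdots R_l\;=\;R_{i+1}\cdots R_l .$$

**Theorem 13.** *If refuter wins a game with $m$ non-terminals and $n$ states, she can force a rejecting square within $m\cdot2^{O(n^2)}$ rounds. Conversely, for all $m,c\ge1$ there is a game with $m$ non-terminals and $2c+2$ states that refuter wins, but in which prover avoids all squares for $m(2^{c^2}-1)$ rounds. This remains true if the automaton is replaced by any equivalent one.*

Together with the box summaries of Holík, Meyer, and Muskalla [10], this gives a decision procedure.

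**Corollary 14.** *The winner of an ω-context-free game can be computed in time $|G|^{O(1)}\cdot2^{|N|^2\cdot2^{O(n^2)}}$ by one least fixed point over sets of boxes, followed by backward induction on a finite tree.*

The procedure needs neither determinization nor parity games. It runs in doubly exponential time, like that of [16], and we do not claim that it is faster.

## A Details on Section 3

*Proof of Proposition 6.* Place token $x$ on state $x$ for each $x\in[m]$, and let the permutation letters move the tokens. Write $\lambda(x)$ for the current state of token $x$. A run follows a token, except that it may change tokens by a jump, and the jumps are its only visits to $f$. After the initial $J'$, every token carries a run.

An announcement $s$ defines the *ranking* $r=\theta_s\circ\lambda$ of the tokens. Different announcements define different rankings. After a step from $Y_s$, the placement is $\theta_{s+1}^{-1}\circ r$, so the announcement that keeps the ranking is $s+1$. In a check, the letter $\theta_s$ makes the placement $r$, so the announcement that keeps the ranking is $1$. The word $J$ in the check offers exactly the jumps from $x$ to $y$ with $r(x)>r(y)$.

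*Prover wins.* She checks the first announcement and, afterwards, every announcement whose ranking differs from the one checked last. Otherwise she steps. If the play reaches $Y_{m!}$, the word ends in $(J')^\omega$ and is accepted.

Assume it does not. If there were only finitely many checks, then eventually every announcement would keep the ranking and be followed by a step. The value $s$ would grow forever, which is impossible. So there are infinitely many checks, and two different rankings $r,r'$ are each checked infinitely often. There are tokens $x,y$ with $r(x)>r(y)$ and $r'(y)>r'(x)$. A run that jumps back and forth between them is accepting.

*Refuter forces a counterexample.* She always announces the value whose ranking is the identity. This is $1$ at the start and after a check, and $s+1$ after a step from $Y_s$.

If the play reaches $Y_{m!}$, it has just made $m!-1$ consecutive steps. These are loops on $X$ that emit only permutation letters. Every infinite word with a suffix of such letters is bad, so the loops form an $(m!-1)$-fold counterexample.

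Otherwise, the derived word is infinite, and every jump after the initial $J'$ leads to a smaller token. The word is therefore bad, and Lemma 3 applies. ∎

*Proof of Proposition 7.* Put $g=g(n-3)\ge2$. For $\ell\ge0$, let $\iota(\ell)$ be the least $i$ with $\ell<p_i$, or $r$ if there is none. A *session* is a word $a^y\#b^\ell cc$. It is *correct* if $p_{\iota(\ell)}$ divides $y+1$.

From $(i,0)$, the automaton $B$ can read $a^y\#$ if and only if $p_i$ divides $y+1$, and it is then back in $(i,0)$. From there, it can read $b^\ell c$ if and only if $i=\iota(\ell)$. This leads to $f$, and the second $c$ leads to any $(i',0)$. Moreover, every run of $B$ over a complete session ends in a state $(i',0)$, wherever it started. Hence $\triangleright$ followed by infinitely many sessions is accepted if and only if almost all sessions are correct.

Prover wins by always choosing $y=g-1$. Either some call of $Y$ does not terminate, or there are infinitely many sessions and all are correct.

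Refuter plays as follows. If some $p_i$ does not divide $y+1$, she chooses $\ell=p_i-1$, which makes the session incorrect. Otherwise she chooses $\ell=0$. If prover ever uses $X\to aX$ in $g-1$ consecutive rounds, these form a uniform $(g-1)$-fold counterexample, because words ending in $a^\omega$ are bad. If she never does, there are infinitely many sessions, all with $y+1<g$ and hence incorrect. Then Lemma 3 applies. ∎

## B Details on Section 4

### B.1 Details on Subsection 4.1

*Proof of Lemma 9.* Let $\pi(s,t)$ be the box of $v_{s+1}\cdots v_t$, a factor of the actual play. For a stack $h$ and $x\le|h|$, let $\operatorname{suf}(h,x)$ be the box of $h[x,|h|]$. We use two invariants.

**(A)** *Let $x\le|h_{t-1}|$. If there is no cut at time $t$, or the cut $(i,j,l)$ has $x\le i$, then*

$$\operatorname{suf}(h_t,x)=\operatorname{suf}(h_t^+,x)=\operatorname{suf}(h_{t-1},x);\rho_{v_t}.$$

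Indeed, such a cut replaces a final factor $\sigma;e$ by $\sigma$. Taking $x=0$ gives $\operatorname{suf}(h_t,0)=\pi(0,t)$ for all $t$.

**(B)** *For $x\le|h_t|$, let $b(x,t)$ be the last time up to $t$ at which the stack has length $x$. Then*

$$\pi(b(x,t),t)\in M;\operatorname{suf}(h_t,x).$$

The time $b(x,t)$ exists because the length starts at zero and grows by at most one per round. We use induction on $t$. If $x=|h_t|$, both boxes are $\mathrm{id}$. Otherwise $x\le|h_{t-1}|$ and $b(x,t)=b(x,t-1)$, so the induction hypothesis gives $\pi(b(x,t),t)\in M;\operatorname{suf}(h_t^+,x)$. If (A) applies, we are done. If not, a loop $(i,j,l)$ with $i<x<j$ is cut, and

$$\operatorname{suf}(h_t^+,x)\in M;e\ \subseteq\ M;\sigma\ \subseteq\ M;\operatorname{suf}(h_t,x).$$

This proves (B).

Since the stacks are bounded, there are infinitely many cuts. Let $i$ be the least number that is the first index of infinitely many of them. Choose times $t_1<t_2<\cdots$ of cuts that have first index $i$ and agree in the index $j$, in the boxes $\sigma$ and $e$, and in the box $\tau$ of the remaining stack. Take $t_1$ so large that all later cuts have first index at least $i$. From $t_1$ on, the stack is longer than $i$.

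Put $\kappa_c=\pi(t_c,t_{c+1})$. Applying (A) with $x=0$ and with $x=i$ yields

$$\pi(0,t_c)=\tau,\qquad \tau;\kappa_c=\tau,\qquad\sigma;\kappa_c=\sigma .$$

As $e\in M;\sigma$, it follows that

$$e;\kappa_c=e. \tag{1}$$

Next, let $b=b(j,t_{c+1}-1)$. The stack has length $j$ at time $t_c$, so $b\ge t_c$. By (B),

$$\pi(b,t_{c+1})\in M;\operatorname{suf}(h^+_{t_{c+1}},j)=M;e .$$

Hence $\kappa_c\in M;e$, and since $e$ is idempotent,

$$\kappa_c;e=\kappa_c. \tag{2}$$

Equations (1) and (2) give $\kappa_c;\kappa_{c'}=\kappa_c;e;\kappa_{c'}=\kappa_c$ for all $c,c'$. Therefore $\pi(t_c,t_{c'})=\kappa_c$ whenever $c<c'$.

Choose $\kappa$ such that $\kappa_c=\kappa$ for infinitely many $c$. Splitting $v_1v_2\cdots$ at the corresponding times gives factors with boxes $\tau,\kappa,\kappa,\dots$. By Lemma 1, the word is bad if and only if $(\tau,\kappa)$ is rejecting.

Finally, take words $u,y,z$ with boxes $\tau,e,\kappa$, and consider

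$$u\,(zy)(zy)\cdots=(uz)\,(yz)(yz)\cdots .$$

The left factorization has boxes $\tau,\kappa,\kappa,\dots$ by (2). The right one has boxes $\tau,e,e,\dots$ by $\tau;\kappa=\tau$ and (1). So $(\tau,\kappa)$ is rejecting if and only if $(\tau,e)$ is, and the loop cut at time $t_1$ is as required. ∎

**Boxes as Relations.** For a box $\rho\ne\mathrm{id}$, define a relation $\hat\rho$ on $Q\times\{0,1\}$. It relates $(p,x)$ to $(q,y)$ if there is $(p,q,z)\in\rho$ with $y\le\max(x,z)$. This map is injective and respects composition. To include $\mathrm{id}$, add one point on which every $\hat\rho$ is empty, and map $\mathrm{id}$ to the identity. Thus $M$ embeds into the relations on $2n+1$ points.

*Proof of Proposition 11.* We use the following classical fact [20]. Let $R$ be a relation on $d$ points. The period of a point on a cycle is the gcd of the lengths of the closed walks through it. If $p$ is the lcm of all periods, then $R^{x+p}=R^x$ for all $x\ge(d-1)^2+1$.

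Consider a uniform counterexample with box $\rho$. Closed walks through $(q,y)$ in $\hat\rho$ project to closed walks through $q$ in $\rho$. Conversely, the latter lift to the copy $Q\times\{y\}$. So $\hat\rho$ and $\rho$ have the same periods. The period is constant on each strongly connected component of $\rho$ and at most its size. Hence $p\le g(n)$.

Put $x=4n^2$, and let $x'<x+p$ be the least multiple of $p$ with $x'\ge x$. Then $\rho^x;\rho^{x'}=\rho^x$ and $\rho^{x'}\in M;\rho^x$. If there are $g(n)+8n^2\ge x+x'$ loops, the first $x$ of them guard the loop formed by the next $x'$. This guarded loop is rejecting by Lemma 1, and Theorem 10 gives the first bound.

The second bound is the classical first-cycle argument. By [19], $A$ is equivalent to a deterministic parity automaton $D$ with $k=2^{O(n\log n)}$ states, which accepts if the highest priority seen infinitely often is even. In a $k$-fold counterexample, $D$ is in the same state at two of the $k+1$ indices. The loop between them has a non-empty word, and the highest priority of a state entered along it is odd. Call such a loop an *odd cycle*.

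If refuter can force an odd cycle, she keeps a bounded stack and removes odd cycles from its end, as in the proof of (b)⇒(a). The state of $D$ after the stack always equals its state after the actual play. Infinitely many cycles are removed, so the derived word is infinite. Let $c$ be the highest priority seen infinitely often. All but finitely many rounds are removed, each once. Hence infinitely many removed cycles contain $c$, and only finitely many contain a higher priority. So $c$ is odd, and refuter wins. ∎

### B.2 Details on Subsection 4.2

The next proof peels off one path at a time, as the rank construction of [12] does. It ends with the divide-and-conquer argument used in [6, 11].

*Proof of Lemma 12.* Let $V$ be the underlying set. Form the graph on $V\times\{0,\dots,L\}$ in which $R_j$ gives the edges from layer $j-1$ to layer $j$. A path *spans* an interval of layers if it meets each of them. Paths may consist of a single vertex.

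**A tree of intervals.** A node of level $m\le d$ is an interval $W$ with pairwise disjoint paths $t_1,\dots,t_m$ that span $W$, called *threads*. A vertex or path is *free* for the node if it avoids these threads. The root is $[0,L]$, without threads.

The children of $W$ partition it into consecutive intervals $W_1,\dots,W_r$. Let $a_i$ be the first layer of $W_i$. For $m<d$, we take as $W_i$ the longest interval in $W$ that starts at $a_i$ and is spanned by a free path. The child inherits $t_1,\dots,t_m$ and adds this path, restricted to $W_i$, as $t_{m+1}$. For $m=d$, no vertex in $W$ is free, and the children are the single layers. In both cases,

$$\text{no free path spans }[a_i,a_{i+1}]\qquad(1\le i<r). \tag{3}$$

For a layer $j$ and a level $m$, consider the node of level $m$ containing $j$. Let $\mathrm{Out}_m(j)$ be the set of pairs $(a,q)$ such that some path leads from a vertex of $t_a$ to $(q,j)$ and is free except for its first vertex. Symmetrically, let $\mathrm{In}_m(j)$ be the set of pairs $(q,a)$ such that some path leads from $(q,j)$ to a vertex of $t_a$ and is free except for its last vertex. Write $t_b(j)\in V$ for the position of thread $t_b$ in layer $j$.

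**Good levels.** Fix a node $W$ of level $m$. The *signature* of $j\in W$ records, for all $a\le m'<b\le m$, whether $(a,t_b(j))\in\mathrm{Out}_{m'}(j)$ and whether $(t_b(j),a)\in\mathrm{In}_{m'}(j)$. Paths can be extended along $t_b$, so each of these bits is monotone in $j$. Hence the signature changes at most $2d^3$ times in $W$.

A child $W_i$ is *good* if $2\le i\le r-2$ and the signature is constant on $[a_{i-1},a_{i+2}]$. Each change affects at most three children, so at most $3+6d^3\le9d^3$ children are not good. Level $m$ is *good for $j$* if $j$ lies in a good child of its node of level $m$.

Let $m$ be good for $j$, and let $a\le m'<m$. We claim that $(a,q)\in\mathrm{Out}_{m'}(j)$ if and only if

$$(a,q)\in\mathrm{Out}_m(j),\quad\text{or}\quad (a,t_b(j))\in\mathrm{Out}_{m'}(j)\ \text{ and }\ (b,q)\in\mathrm{Out}_m(j)\ \text{ for some }m'<b\le m. \tag{4}$$

For "only if", take a witnessing path and its last vertex on $t_1,\dots,t_m$. If this is the first vertex, the first alternative holds. Otherwise it lies on some $t_b$ with $b>m'$, and following $t_b$ to layer $j$ shows the second alternative.

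For "if", the first alternative is immediate. For the second, let $j\in W_i$. By (3), the path witnessing $(b,q)\in\mathrm{Out}_m(j)$ leaves $t_b$ in a layer $x\in[a_{i-1},j]$. The signatures of $x$ and $j$ agree, so $(a,t_b(x))\in\mathrm{Out}_{m'}(x)$. Concatenating the two paths proves the claim.

The symmetric statement holds for $\mathrm{In}$, because by (3) the paths witnessing $\mathrm{In}_m(j)$ end no later than layer $a_{i+2}$.

**Colors.** The *color* of $j$ records the following for each level $m\in\{0,\dots,d\}$:

- the parity of the index of the child containing $j$;
- whether this child is good and, if not, its rank among the children that are not good;
- if it is good, the relations $\mathrm{Out}_m(j)$ and $\mathrm{In}_m(j)$.

The first two items have at most $(20d^3)^{d+1}$ values in total. The relation $\mathrm{Out}$ at the deepest good level takes at most $d^2$ bits. By (4), passing from a good level $m$ to the preceding good level $m'$ takes at most $d(m-m')$ further bits. So all relations $\mathrm{Out}$ together take at most $2d^2$ bits, and likewise for $\mathrm{In}$. There are at most $2^{4d^2}(20d^3)^{d+1}$ colors, and some $6^{d^2+1}+1$ layers share a color.

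**A stable window.** For layers $x<y$, take the deepest node containing both, say of level $m$. Let $C(x,y)$ be the set of pairs $(a,b)\in[m]^2$ such that a path within $[x,y]$ leads from $t_a$ to $t_b$. Put

$$\varphi(x,y)=m+\bigl|[m]^2\setminus C(x,y)\bigr|\in\{0,\dots,d^2\}.$$

Passing to a subinterval cannot decrease $\varphi$. It leaves $\varphi$ unchanged only if the node and $C$ stay the same.

Divide the gaps between our equally colored layers into six consecutive blocks of equal size. If some block has larger $\varphi$ than the whole, repeat inside that block. This happens at most $d^2$ times. We arrive at equally colored layers $j_0<\dots<j_6$ such that $[j_0,j_6]$ and all intervals $[j_{c-1},j_c]$ have the same node $W$, say of level $m$, and the same relation $C$.

The $j_c$ lie in different children of $W$. Since their colors agree, these children are good. The layers therefore share relations $I=\mathrm{In}_m(j_c)$ and $O=\mathrm{Out}_m(j_c)$. The indices of the children have equal parity, so by (3) no free path spans any $[j_{c-1},j_c]$.

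We show that for $y\ge x+3$, the product of the relations between $j_x$ and $j_y$ is $I\,C\,O$. A path from layer $j_x$ to layer $j_y$ meets a thread. Splitting it at its first and last vertices on threads shows that its endpoints are related by $I\,C\,O$.

Conversely, let $(p,a)\in I$, $(a,b)\in C$, and $(b,q)\in O$. The path from $(p,j_x)$ reaches $t_a$ by layer $j_{x+1}$. There is a path from $t_a$ to $t_b$ within $[j_{x+1},j_{x+2}]$. The path to $(q,j_y)$ leaves $t_b$ no earlier than layer $j_{y-1}\ge j_{x+2}$. These three paths can be joined along the threads.

The indices $j_0,j_3,j_6$ prove the lemma. ∎

*Proof of Theorem 13.* Let $L=2^{O(n^2)}$ be the bound of Lemma 12 for $d=2n+1$. In a history of length $mL$, some non-terminal occurs $L+1$ times. Applying the lemma to the boxes of the $L$ loops in between yields a square. By Theorem 10(d), refuter can ensure that the first square is rejecting.

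For the lower bound, take states $q_0,s_1,\dots,s_c,s'_1,\dots,s'_c,f$, with $f$ final. The states $q_0$ and $f$ loop on all letters. For $a,b\in[c]$, a letter $\mathit{in}_a$ leads from $q_0$ to $s_a$, and a letter $\mathit{out}_b$ from $s'_b$ to $f$. A letter $e_{ab}$ loops on all states and also leads from $s_a$ to $s'_b$. Let $E$ be the set of the $c^2$ letters $e_{ab}$.

For $u\in E^+$, the word $\mathit{in}_a\,u\,\mathit{out}_b\,e_{11}^\omega$ is accepted if and only if $e_{ab}$ occurs in $u$. So in every automaton for this language, words in $E^+$ with equal boxes contain the same letters.

Prover owns all non-terminals $X_1,\dots,X_m$, and $X_1$ is initial. The rules are $X_1\to eX_2$ for $e\in E$, and $X_i\to X_{i+1}$ for $2\le i\le m$, where $X_{m+1}=X_1$. Refuter wins every play.

Number the letters of $E$ as $e_1,e_2,\dots$, and put $Z_0=\varepsilon$ and $Z_i=Z_{i-1}e_iZ_{i-1}$. Prover spells $Z_{c^2}$, which takes $m(2^{c^2}-1)$ rounds. In every non-empty factor of this word, the letter with the highest number occurs exactly once. Two consecutive loops read adjacent non-empty factors. They therefore contain different sets of letters and have different boxes. ∎

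*Proof of Corollary 14.* We use the summaries of [10] in semantic form. For a sentential form $\alpha$ and $U\subseteq M$, write $\alpha\models U$ if refuter can force the leftmost derivation from $\alpha$ to end in a terminal word with box in $U$. This relation satisfies:

- $w\models U$ if and only if $\rho_w\in U$, for $w\in T^*$;
- $\alpha\beta\models U$ if and only if $\alpha\models\{\tau\mid\beta\models\{\rho\mid\tau;\rho\in U\}\}$;
- $X\models U$ if and only if $\eta\models U$ for some rule $X\to\eta$ (if refuter owns $X$), or for all such rules, of which there is at least one (if prover owns $X$).

By König's lemma, the witnessing strategies have finite trees. So the values $X\models U$ form the least solution of these monotone equations. This is a table of $|N|\cdot2^{|M|}$ bits, which we compute by Kleene iteration.

Let $U\subseteq M\times N$ be a set of outcomes of a round from $X$. Refuter can force an outcome in $U$ if and only if $\eta\models\{\rho\mid(\rho,Y)\in U\}$ holds for the rules $X\to\eta Y$, quantified according to the owner of $X$ as above.

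Squares and their verdicts depend only on the non-terminals and the boxes of the rounds. We can thus decide Theorem 10(d) by backward induction over the square-free sequences of outcomes. These have length at most $|N|\cdot2^{O(n^2)}$, so there are at most $2^{|N|^2\cdot2^{O(n^2)}}$ of them. ∎
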